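\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}
\newcommand{\dd}{\mathrm d}
\newcommand{\ee}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\EE}{\mathsf E}
\newcommand{\PP}{\mathsf P}
\newcommand{\CC}{\mathcal C}
\newcommand{\Ru}{\overline{\mathcal R}_\epsilon}
\newcommand{\Rl}{\underline{\mathcal R}_\epsilon}
\newcommand{\tl}{\underline\theta_2}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\allowdisplaybreaks
\title{\textbf{Minimax small noise rates for linear parabolic SPDEs in two space dimensions with few spatial observations}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
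\maketitle

\begin{abstract}
We determine how much spatial data is needed to estimate the coefficients of a linear parabolic SPDE on a rectangle $D$ when the noise level $\epsilon$ is small and both the initial value and the damping of the noise are unknown. On a fixed grid with $m$ cells, observed up to time $T$, the usual rate $\epsilon$ is unattainable for the reaction parameter. For almost every rectangle the minimax risk is $\epsilon^{\gamma+o(1)}$, where
\[
\gamma=\frac2\pi\arcsin\tanh\Bigl(\frac{2\pi\theta_2Tm}{|D|}\Bigr)
\]
and $\theta_2$ is the smallest admissible diffusivity. On the unit square it is $\epsilon^{1-o(1)}$, with a loss exceeding every power of $\log(1/\epsilon)$. For growing grids we find the threshold at which the rate $\epsilon$ is restored. It is $m\sim|D|(2\pi\theta_2T)^{-1}\log\log(1/\epsilon)$ for almost every rectangle, and $m=(\log\log(1/\epsilon))^{(\ee\log2)/2+o(1)}$ for the square. The existing theory for this model requires $m\gg\epsilon^{-4}$. One least squares estimator attains all the upper bounds, for all four coefficients and every damping parameter.

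\begin{center}\textbf{Keywords and phrases}\end{center}
Aliasing, harmonic measure, linear parabolic SPDEs, minimax rate, M\"untz's theorem, reaction parameter, small noise, sums of two squares
\end{abstract}

\section{Introduction}
Parabolic stochastic partial differential equations (SPDEs) serve as statistical models for diffusing quantities such as sea surface temperature \cite{PO}. Such quantities are often recorded at a small number of stations, each of which can be read frequently. It is therefore important to know what can be estimated when the spatial grid is coarse.

Let $D=(0,d_1)\times(0,d_2)$. We study
\begin{equation}\label{spde}
\dd X_t(y)=-A_\theta X_t(y)\,\dd t+\epsilon\,\dd W^Q_t(y),\qquad (t,y)\in[0,T]\times D,
\end{equation}
with zero boundary values, an unknown deterministic initial value $X_0$, and
\[
-A_\theta=\theta_2(\partial_{y_1}^2+\partial_{y_2}^2)+\theta_1\partial_{y_1}+\eta_1\partial_{y_2}+\theta_0 .
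\]
The parameter of interest is $\theta=(\theta_0,\theta_1,\eta_1,\theta_2)$. The $Q$-Wiener process depends on an unknown damping parameter $\alpha$ and a further unknown parameter $\mu_0$. The solution is observed at $N$ times on a grid with $m=M_1M_2$ cells, and $\epsilon\to0$.

For inference on parabolic SPDEs from spectral or grid data, see Huebner and Rozovskii \cite{HR}, Bibinger and Trabs \cite{BT} and Bossert \cite{Bo}. Minimax lower bounds were obtained by Hildebrandt and Trabs \cite{HT} for grid data in one dimension, and by Pasemann and Rei{\ss} \cite{PR} for noisy observations of the whole field. Kaino and Uchida \cite{KU} estimated the reaction parameter $\theta_0$ from grid data under small noise in one dimension. Tonaki \textit{et al}.\ \cite{TKU24,TKU26a} treated the unit square with known damping.

Our starting point is the paper of Tonaki \textit{et al}.\ \cite{TKU26b}, in which the damping is unknown. They construct an asymptotically normal estimator of $\theta_0$ with rate $\epsilon$, and note that all of $\theta$ can be estimated at this rate from two nonzero modes of $X_0$. Their motivation is that real data may contain few spatial observations. However, their condition [C2], which controls a Riemann sum for a Fourier coefficient, implies $m\gg\epsilon^{-4}$, and their condition [C1] implies $N\gg\epsilon^{-1}$. This leaves open how many spatial observations are really needed, and what happens when their number is fixed.

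In this paper we answer both questions, assuming only $N\gg\log(1/\epsilon)$ for the time sampling. On a fixed grid the problem is irregular. We find its exact minimax exponent for almost every rectangle (Theorem \ref{th1}), and show that the square has a better rate which is still slower than $\epsilon$ (Theorem \ref{th2}). The rate $\epsilon$ is restored by a grid with about $\log\log(1/\epsilon)$ cells, and we locate the threshold in both geometries (Theorem \ref{th3}).

The cause is aliasing. On the grid, each low mode coincides with infinitely many high modes whose amplitudes are unknown, and only their decay rates $\lambda$ tell them apart. In one dimension $\sum1/\lambda<\infty$, and a bounded filter in time removes all of them. In two dimensions this sum diverges, so by M\"untz's theorem no such filter exists. The rate is set by the cost of removing finitely many high modes. This cost depends on the number of \emph{distinct} eigenvalues, which is why the arithmetic of the square matters.

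The role of $\sum1/\lambda$ is classical in approximation theory \cite{BE} and in parabolic control \cite{FR,MZ}. Related inverse problems are the recovery of initial values from Dirichlet series with known exponents (Choulli \cite{Ch}) and the fitting of one-dimensional spectra (Katz \textit{et al}.\ \cite{KBG}). Our pairing of filters with two-point alternatives follows the duality of optimal recovery \cite{Do}. For exponents in arithmetic progression, our $\gamma$ is the harmonic measure from the Milloux--Beurling problem \cite{GM}, and power laws of this type are familiar in analytic continuation \cite{Tr}. We start from Carleman's formula \cite{Ai} for that case and transfer it to irregular and unknown spectra. The counting argument for the square follows the idea, developed by Blomer and Granville \cite{BG}, of sorting integers by their number of prime factors.

Section \ref{sec2} describes the model and the aliasing structure. Section \ref{sec3} states the main results, and Section \ref{sec4} proves them.

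\section{Preliminaries}\label{sec2}

\subsection{Eigenfunctions and eigenvalues}
Put $\kappa=(\kappa_1,\kappa_2)=(\theta_1,\eta_1)/\theta_2$. For $l\in\mathbb N^2$ let
\[
s_l(y)=2\sin\frac{\pi l_1y_1}{d_1}\sin\frac{\pi l_2y_2}{d_2},\qquad
\nu_l=\pi^2\Bigl(\frac{l_1^2}{d_1^2}+\frac{l_2^2}{d_2^2}\Bigr).
\]
Then $A_\theta e_l=\lambda_le_l$, where
\[
e_l(y)=\ee^{-\kappa\cdot y/2}s_l(y),\qquad \lambda_l=\theta_2\bigl(\nu_l+|\kappa|^2/4\bigr)-\theta_0 .
\]
The parameter space $\Theta$ is a product of four compact intervals, and the interval for $\theta_0$ has positive length. We assume $\tl:=\min_\Theta\theta_2>0$ and $\min_\Theta\lambda_{1,1}>0$.

We call $D$ \emph{Diophantine} if there are $c,C>0$ such that $|d_1^2/d_2^2-a/b|\ge cb^{-C}$ for all $a,b\in\mathbb N$. This holds for almost every rectangle, and whenever $d_1^2/d_2^2$ is an algebraic irrational. In that case the $\nu_l$ are distinct, and for large $x$ those below $x$ are at least $x^{-C'}$ apart.

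\subsection{Driving noise and mild solution}
Let $\alpha>0$, $\mu_0>-\nu_{1,1}$ and $\mu_l=\nu_l+\mu_0$. As in \cite{TKU26b}, $W_t^Q=\sum_l\mu_l^{-\alpha/2}w_l(t)e_l$ with independent standard Wiener processes $w_l$. For $X_0=\sum_lx_le_l$, the mild solution of \eqref{spde} is $X=u_{\theta,x}+\epsilon Z$, where
\[
u_{\theta,x}(t,y)=\sum_lx_l\ee^{-\lambda_lt}e_l(y),\qquad
Z_t(y)=\sum_l\mu_l^{-\alpha/2}e_l(y)\int_0^t\ee^{-\lambda_l(t-s)}\dd w_l(s).
\]
Since $\sum_l\nu_l^{-1-\alpha}<\infty$,
\begin{equation}\label{var}
\sup_{\theta,t,y}\EE[Z_t(y)^2]<\infty .
\end{equation}

\subsection{Observations}
We observe $X_{t_i}(y)$ for $t_i=iT/N$, $0\le i\le N$, and $y$ in
\[
\mathbb G=\{(j_1d_1/M_1,\,j_2d_2/M_2):j\in\mathcal K\},\qquad
\mathcal K=\{1,\dots,M_1-1\}\times\{1,\dots,M_2-1\}.
\]
Let $m=M_1M_2$ and $\langle f,g\rangle_M=m^{-1}\sum_{y\in\mathbb G}f(y)g(y)$, with norm $\|\cdot\|_M$. For functions of time and space put $\|f\|_{M,N}^2=N^{-1}\sum_{i=1}^N\|f(t_i)\|_M^2$.

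The functions $s_k$, $k\in\mathcal K$, form an orthonormal basis for $\langle\cdot,\cdot\rangle_M$. The \emph{alias class} of $k\in\mathcal K$ is
\[
\CC_k=\{l\in\mathbb N^2:\ l_j\equiv\pm k_j \ (\mathrm{mod}\ 2M_j),\ j=1,2\}.
\]
On $\mathbb G$ we have $s_l=\iota_ls_k$ for $l\in\CC_k$, with a sign $\iota_l$, and $s_l=0$ if $l$ lies in no class. Every $l\in\CC_k\setminus\{k\}$ satisfies $\nu_l>\nu_k$ and $\nu_l\ge c(M_1\wedge M_2)^2$.

Taking absolute values of coordinates maps $k+(2M_1\mathbb Z\times2M_2\mathbb Z)$ bijectively onto $\CC_k$. Counting lattice points in an ellipse therefore gives
\begin{equation}\label{weyl}
\#\{l\in\CC_k:\nu_l\le x\}=\frac{|D|x}{4\pi m}+O\Bigl(1+\frac{\sqrt x}{M_1\wedge M_2}\Bigr).
\end{equation}
We write $H_k(x_1,x_2)$ for the sum of $1/\nu$ over the distinct values $\nu\in(x_1,x_2]$ taken by $\nu_l$, $l\in\CC_k\setminus\{k\}$.

\subsection{Some notation}
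Throughout, $L=\log(1/\epsilon)$ and
\[
\Gamma(\tau)=\frac2\pi\arcsin\tanh\frac\tau2\in(0,1),\qquad\tau>0 .
\]
The Laplace transform of $f$ is $\widehat f(z)=\int_0^\infty\ee^{-zt}f(t)\dd t$. We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. Constants may depend on $D,T,\Theta,\alpha,\mu_0$ and on the class $\mathcal X$ below. They depend on the grid only where the grid is assumed to be fixed.

\section{Main results}\label{sec3}
Fix $\alpha_0,r_1,r_2>0$ with $r_1^2(\nu_{1,1}^{1+\alpha_0}+\nu_{2,1}^{1+\alpha_0})<r_2^2$. We assume the following throughout.
\begin{description}
\item[{[A]}] The coefficient sequence of $X_0$ belongs to
\[
\mathcal X=\Bigl\{x:\ \sum_l\nu_l^{1+\alpha_0}x_l^2\le r_2^2,\quad|x_{1,1}|\wedge|x_{2,1}|\ge r_1\Bigr\}.
\]
\item[{[B]}] $M_1,M_2\ge3$, and $N/L\to\infty$ as $\epsilon\to0$.
\end{description}
Condition [A] is a uniform version of [A1] and [A2]$'$ in \cite{TKU26b}, for the modes $(1,1)$ and $(2,1)$. The set $\mathcal X$ is compact in $\ell^1$, so there is a measurable least squares estimator
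\begin{equation}\label{lse}
(\widehat\theta,\widehat x)\in\operatorname*{argmin}_{(\theta,x)\in\Theta\times\mathcal X}\|X-u_{\theta,x}\|_{M,N}.
\end{equation}
It does not use $\epsilon$, $\alpha$ or $\mu_0$. We compare the two risks
\[
\Ru=\sup_{\Theta\times\mathcal X}\EE_{\theta,x}|\widehat\theta-\theta|,\qquad
\Rl=\inf_{\widetilde\theta_0}\sup_{\Theta\times\mathcal X}\EE_{\theta,x}|\widetilde\theta_0-\theta_0| .
\]
In the infimum, $\widetilde\theta_0$ may use the continuous record $\{X_t(y):t\in[0,T],\,y\in\mathbb G\}$ and the true values of $\epsilon,\alpha,\mu_0,\theta_1,\eta_1,\theta_2$. The minimax risks for $\theta_0$ and for $\theta$ both lie between $\Rl$ and $\Ru$.

\subsection{Estimation on a fixed grid}

\begin{thm}\label{th1}
Let $D$ be Diophantine and let $M_1,M_2$ be fixed. Then, as $\epsilon\to0$,
\[
\Rl=\epsilon^{\gamma+o(1)},\qquad\Ru=\epsilon^{\gamma+o(1)},\qquad
\gamma=\frac2\pi\arcsin\tanh\Bigl(\frac{2\pi\tl Tm}{|D|}\Bigr).
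\]
\end{thm}

\begin{thm}\label{th2}
Let $D=(0,1)^2$ and let $M_1,M_2$ be fixed. There are $c,C>0$ such that, for small $\epsilon$,
\[
\epsilon\exp\bigl(L\ee^{-C\sqrt{\log L}}\bigr)\le\Rl\le\Ru\le\epsilon\exp\bigl(L\ee^{-c\sqrt{\log L}}\bigr).
\]
\end{thm}

\begin{rmk}
(i) The exponent $\gamma$ depends only on $\tl Tm/|D|$, the squared diffusion length divided by the area of a cell. When this ratio is $0.01$, $0.1$, $0.25$ and $0.5$, the exponent is about $0.04$, $0.38$, $0.74$ and $0.95$.

(ii) Four interior grid points suffice to estimate all four coefficients at a polynomial rate. On the square they give the rate $\epsilon^{1-\delta}$ for every $\delta>0$, but no fixed grid gives $\epsilon L^C$ for any $C$.

(iii) The loss comes from the unknown initial value. It remains if the damping and the other three coefficients are known, if time is observed continuously, and however large $\alpha_0$ is.
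\end{rmk}

\subsection{Estimation on a growing grid}

\begin{thm}\label{th3}
Let $M_1=M_2$ depend on $\epsilon$, and fix $\delta\in(0,1/2)$.
\begin{enumerate}
\item[(1)] Let $D$ be Diophantine and put
\[
m_\epsilon=\frac{|D|}{2\pi\tl T}\log\log\frac1\epsilon .
\]
If $m\ge(1+\delta)m_\epsilon$, then $\Ru=O(\epsilon)$. If $m\le(1-\delta)m_\epsilon$, then $\Rl/\epsilon\to\infty$.
\item[(2)] Let $D=(0,1)^2$ and put $c_*=(\ee\log2)/2=0.942\ldots$. If $m\ge(\log\log(1/\epsilon))^{c_*+\delta}$, then $\Ru=O(\epsilon)$. If $m\le(\log\log(1/\epsilon))^{c_*-\delta}$, then $\Rl/\epsilon\to\infty$.
\end{enumerate}
\end{thm}

\begin{rmk}
(i) Part (2) concerns the model of \cite{TKU26b}. Under [A], it gives the rate $\epsilon$ of their Theorem 3.3 with $m\gg\epsilon^{-4}$ replaced by a power of $\log\log(1/\epsilon)$, and this power cannot be lowered. Neither $\alpha<3$ nor a balance between $N$ and $m$ is needed. The upper bounds use no property of the noise other than \eqref{var}.

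(ii) Our results concern rates as $\epsilon\to0$. We do not derive a limit distribution for $\widehat\theta$, and we do not treat the critical windows in Theorem \ref{th3}.
\end{rmk}

\section{Proofs}\label{sec4}
We first reduce the upper and lower bounds to questions about exponential sums. Lemmas \ref{muntz}--\ref{arith} are proved in Subsection \ref{aux}.

\subsection{Two reductions}
Let $\mathcal K_0=\{(1,1),(2,1),(1,2)\}$.

\begin{prop}\label{upper}
Let $\tau\in(0,T)$ and $C_1\ge1$ be constants, and let $\mathsf A_\epsilon\ge1$ and $\mathsf B_\epsilon\ge0$. Suppose that for all small $\epsilon$, all $\theta\in\Theta$, $k\in\mathcal K_0$ and $z_0\in[0,\max_\Theta\lambda_{2,1}]$, there is an entire function $\Phi$ such that
\begin{description}
\item[(F1)] $\Phi(0)=1$ and $|\Phi(z)|\le\mathsf A_\epsilon\ee^{\tau(-\Re z)_+}$ on $\mathbb C$;
\item[(F2)] $|\Phi(\lambda_l-z_0)|\le\mathsf B_\epsilon$ for all $l\in\CC_k$ with $\lambda_l-z_0\ge C_1$;
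\item[(F3)] $|\Phi|+|\Phi'|\le C_1$ on $[C_1,\infty)$.
\end{description}
Then $\Ru\lesssim\mathsf A_\epsilon\epsilon+\mathsf B_\epsilon$. The grid may depend on $\epsilon$.
\end{prop}

\begin{proof}
Take $(\theta,x),(\theta',x')\in\Theta\times\mathcal X$, and write $u',\kappa',\lambda_l'$ for the quantities belonging to the second pair. Put
\[
h=|\theta-\theta'|,\qquad t_*=\frac{T-\tau}3,\qquad
\mathfrak d^2=\int_{t_*}^{T-t_*}\|u'(t)-u(t)\|_M^2\,\dd t .
\]
It suffices to prove
\begin{equation}\label{stab}
h\lesssim\mathsf A_\epsilon\mathfrak d+\mathsf B_\epsilon .
\end{equation}
Indeed, if $(\theta,x)$ is the true pair and $(\theta',x')=(\widehat\theta,\widehat x)$, then $\|u'-u\|_{M,N}\le2\epsilon\|Z\|_{M,N}$ by \eqref{lse}. The functions $u(\cdot,y)$ are holomorphic and uniformly bounded in $\Re t>0$. Hence Lemma \ref{sampling}, [B] and \eqref{var} give $\EE[\mathfrak d]\lesssim\epsilon$.

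\emph{Step 1: for each $h_0>0$, $\mathfrak d$ is bounded away from zero on $\{h\ge h_0\}$, uniformly in the grid.}
Suppose not. Pass to a subsequence along which $\mathfrak d\to0$, both pairs converge in $\Theta\times\ell^1$, and each $M_j$ is constant or tends to infinity. The limit pairs satisfy $\theta\ne\theta'$, and $u=u'$ on some grid with $M_1,M_2\ge3$. By analyticity this holds for all $t>0$.

Letting $t\to\infty$ gives $\lambda_{1,1}=\lambda'_{1,1}$ and $x_{1,1}\ee^{-\kappa\cdot y/2}=x'_{1,1}\ee^{-\kappa'\cdot y/2}$ on that grid, so $\kappa=\kappa'$. The leading term of $\langle\ee^{\kappa\cdot y/2}u(t),s_{2,1}\rangle_M$ then gives $\lambda_{2,1}=\lambda'_{2,1}$. But $\theta$ is a polynomial function of $(\kappa,\lambda_{1,1},\lambda_{2,1})$, so that
\begin{equation}\label{lip}
h\lesssim|\kappa_1-\kappa_1'|+|\kappa_2-\kappa_2'|+|\lambda_{1,1}-\lambda_{1,1}'|+|\lambda_{2,1}-\lambda_{2,1}'| .
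\end{equation}
This is a contradiction. We may therefore assume that $h$ is below a small constant.

\emph{Step 2: a test function.}
Put $a_{lk}=\langle s_l,s_k\rangle_M$ and $a'_{lk}=\langle\ee^{(\kappa-\kappa')\cdot y/2}s_l,s_k\rangle_M$. Then $|a'_{lk}-a_{lk}|\lesssim h$, and $a_{lk}=0$ unless $l\in\CC_k$. The function
\[
F_k(t)=\langle\ee^{\kappa\cdot y/2}(u'-u)(t),s_k\rangle_M
=\sum_lx_l'a'_{lk}\ee^{-\lambda_l't}-\sum_lx_la_{lk}\ee^{-\lambda_lt}
\]
has norm $O(\mathfrak d)$ in $L^2(t_*,T-t_*)$. We consider four pairs $(p,k)$: either $p=(1,1)$ and $k\in\mathcal K_0$, or $p=k=(2,1)$. Let $z_0=\lambda_p'$, and let $\Phi$ be the function given for $(\theta,k,z_0)$.

Fix a finite set $\mathcal L=\{l:\nu_l\le\nu_*\}\supset\mathcal K_0$, where the constant $\nu_*$ is so large that $\lambda_l\wedge\lambda_l'-z_0\ge C_1\vee(\tl\nu_l/2)$ for $l\notin\mathcal L$. Define
\[
\Pi(z)=\prod_{l\in\mathcal L\cap\CC_k}(z-\lambda_l)\prod_{l\in\mathcal L,\ \nu_l\ne\nu_p}(z-\lambda_l').
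\]
For every $\upsilon\in(0,1)$ there is a function in $C_c^\infty(t_*,2t_*)$ whose Laplace transform $G$ satisfies
\[
G(0)=1,\qquad(1+\xi)^{2|\mathcal L|+1}\bigl(|G(\xi)|+|G'(\xi)|\bigr)\le\upsilon\quad(\xi\ge1).
\]
To obtain it, convolve a smooth probability density supported in $(t_*,3t_*/2)$ with the function in Lemma \ref{filter}-(1) below, taken on $(0,t_*/2)$.

Let $\Psi(z)=\Pi(z)\Phi(z-z_0)G(z-z_0)$. By (F1),
\[
|\Psi(z)|\le C_\upsilon\mathsf A_\epsilon(1+|z|)^{-1}\max\bigl(\ee^{-t_*\Re z},\ee^{-(T-t_*)\Re z}\bigr).
\]
The Paley--Wiener theorem gives $\Psi=\widehat\psi$, where $\psi$ is supported in $[t_*,T-t_*]$ and $\|\psi\|_{L^2}\le C_\upsilon\mathsf A_\epsilon$. Thus
\begin{equation}\label{tested}
\Bigl|\sum_lx_l'a'_{lk}\Psi(\lambda_l')-\sum_lx_la_{lk}\Psi(\lambda_l)\Bigr|=\Bigl|\int\psi F_k\,\dd t\Bigr|\le C_\upsilon\mathsf A_\epsilon\mathfrak d .
\end{equation}

\emph{Step 3: proof of \eqref{stab}.}
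In this step only $C_\upsilon$ depends on $\upsilon$. In the second sum in \eqref{tested}, the terms with $l\in\mathcal L$ vanish, and the others total $O(\mathsf B_\epsilon)$ by (F2).

For $l\notin\mathcal L$, (F3) gives $|\Psi|+|\Psi'|\lesssim\upsilon/\nu_l$ between $\lambda_l$ and $\lambda_l'$. Since $|\lambda_l-\lambda_l'|\lesssim h\nu_l$,
\[
|a'_{lk}\Psi(\lambda_l')|\le|a'_{lk}-a_{lk}||\Psi(\lambda_l')|+|\Psi(\lambda_l')-\Psi(\lambda_l)|+|a_{lk}\Psi(\lambda_l)|\lesssim\upsilon h+\mathsf B_\epsilon .
\]
Among the terms of the first sum with $l\in\mathcal L$, only those with $\nu_l=\nu_p$ remain. Hence
\begin{equation}\label{main}
|\Pi(z_0)|\,\Bigl|\sum_{l:\nu_l=\nu_p}x_l'a'_{lk}\Bigr|\le C_\upsilon\mathsf A_\epsilon\mathfrak d+C\mathsf B_\epsilon+C\upsilon h .
\end{equation}
If $k=p$, then $|\Pi(z_0)|\gtrsim|\lambda_p-\lambda_p'|$, and the sum equals $x_p'+O(h)$. So the left side is at least $c|\lambda_p-\lambda'_p|$.

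If $p=(1,1)$ and $k=(2,1)$, then $|\Pi(z_0)|\gtrsim1$, and the sum equals $x_p'a'_{pk}$. Put $b=(\kappa_1-\kappa_1')d_1/2$. Up to a positive factor that is bounded below, $a'_{pk}$ equals
\[
\frac1{M_1}\sum_{j=1}^{M_1-1}\bigl(\ee^{bj/M_1}-\ee^{b/2}\bigr)\sin\frac{\pi j}{M_1}\sin\frac{2\pi j}{M_1},
\]
where $\ee^{b/2}$ was inserted using orthogonality. All terms have the same sign, so $|a'_{pk}|\gtrsim|\kappa_1-\kappa_1'|$ uniformly in $M_1\ge3$. In the same way, $k=(1,2)$ controls $|\kappa_2-\kappa_2'|$.

Add the four inequalities \eqref{main}, use \eqref{lip}, and fix $\upsilon$ small enough to absorb the last term. This gives \eqref{stab}.
\end{proof}

For the lower bounds, fix $\theta\in\Theta$ with $\theta_2=\tl$ and with $\theta_0$ interior to its interval. Let $\Xi_p$ be the set $\{\lambda_l-\lambda_p:l\in\CC_p\setminus\{p\}\}$.

\begin{prop}\label{lower}
Let $h=h_\epsilon>0$ satisfy $\sqrt m\,h\to0$. Suppose that for $p=(1,1)$ and $p=(2,1)$ there are real finite sums $f_p(t)=1+\sum_{\xi\in\Xi_p}b_{p,\xi}\ee^{-\xi t}$, depending on $\epsilon$, such that
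\[
\frac h\epsilon\|f_p\|_{L^2(0,T)}\to0,\qquad h\sum_\xi\xi^{(1+\alpha_0)/2}|b_{p,\xi}|\to0 .
\]
Then $\Rl\ge h/3$ for small $\epsilon$.
\end{prop}

\begin{proof}
Let $\theta'$ be $\theta$ with $\theta_0$ replaced by $\theta_0-h$, so that $\lambda_l'=\lambda_l+h$. Fix $r>r_1$ close to $r_1$. For each $\xi\in\Xi_p$ choose one $l=l(p,\xi)\in\CC_p$ with $\lambda_l-\lambda_p=\xi$; then $\xi\asymp\nu_l$. Set
\[
x_p=r,\qquad x_{l(p,\xi)}=-\iota_{l(p,\xi)}\frac{rhb_{p,\xi}}{\xi-h},\qquad
x_p'=r-\sum_\xi\frac{rhb_{p,\xi}}{\xi-h},
\]
and let all other coordinates vanish. For small $\epsilon$ we have $x,x'\in\mathcal X$.

In both models the data are equivalent to the processes $\langle\ee^{\kappa\cdot y/2}X_t,s_k\rangle_M$, $k\in\mathcal K$. Their means differ only for $k=p\in\{(1,1),(2,1)\}$, where the difference is
\[
r\ee^{-\lambda_pt}\Bigl(1-\ee^{-ht}+h\sum_\xi b_{p,\xi}\frac{\ee^{-ht}-\ee^{-\xi t}}{\xi-h}\Bigr)
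=rh\int_0^t\ee^{-\lambda_p'(t-s)}\ee^{-\lambda_ps}f_p(s)\dd s .
\]
In the primed model this difference is produced by adding to $w_p$ the drift $\epsilon^{-1}\mu_p^{\alpha/2}rh\,\ee^{-\lambda_ps}f_p(s)$, whose $L^2$ norm tends to zero. By the Cameron--Martin theorem and Lemma \ref{noise}, the total variation distance between the two laws of the continuous record tends to zero. The two risks of any estimator therefore have sum at least $(1-o(1))h$.
\end{proof}

\subsection{Proof of Theorem \ref{th1}}
Put $\rho=|D|/(4\pi\theta_2m)$, and let $\overline\rho$ be its value at $\tl$. Then $\gamma=\Gamma(T/\overline\rho)$. By \eqref{weyl}, the eigenvalues in an alias class have density $\rho$. The next two lemmas treat exponents of density one.

\begin{lem}\label{filter}
Let $\tau>0$ and $\gamma=\Gamma(\tau)$.
\begin{enumerate}
\item[(1)] For every $\upsilon>0$ there is $\phi\in L^\infty(0,\tau)$ with $\widehat\phi(0)=1$ and $|\widehat\phi|+|\widehat\phi'|\le\upsilon$ on $[1,\infty)$.
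\item[(2)] Let $\xi_n\ge1$ and $|\xi_n-n|\le C_0\sqrt n$ for $n\in\mathbb N$. For large $\Lambda$ there is an entire function $\Phi$ with $\Phi(0)=1$ and
\[
|\Phi(z)|\le\ee^{(1-\gamma+o(1))\Lambda}\ee^{\tau(-\Re z)_+},\quad
\sup_n|\Phi(\xi_n)|\le\ee^{-(\gamma-o(1))\Lambda},\quad
\sup_{[3,\infty)}(|\Phi|+|\Phi'|)\le C .
\]
The constant $C$ and the terms $o(1)$, as $\Lambda\to\infty$, depend only on $\tau$ and $C_0$.
\end{enumerate}
\end{lem}

\begin{proof}
The function
\[
\Omega(w)=\frac2\pi\arcsin\Bigl(\tanh\frac\tau2\cdot\frac{1+w}{1-w}\Bigr)
\]
maps the unit disc, slit along $[\ee^{-\tau},1)$, conformally onto the strip $0<\Re\Omega<1$. Its real part is $0$ on the circle and $1$ on the slit, and $\Omega(0)=\gamma$. On $(0,1)$, the function $\varrho\mapsto\Omega(-\varrho)$ is strictly decreasing and satisfies $0<\Omega(-\varrho)\le\frac12\log(1/\varrho)$. Let $\mathcal Q=\ee^{\Lambda(\Omega-\gamma)}$ and
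\[
\Phi_0(z)=\frac1{2\pi\ii}\int_{\ee^{-\tau}}^1w^{z-1}\bigl(\mathcal Q(w+\ii0)-\mathcal Q(w-\ii0)\bigr)\dd w .
\]
Substituting $w=\ee^{-t}$ shows that $\Phi_0$ is the Laplace transform of a real function on $(0,\tau)$ bounded by $\ee^{(1-\gamma)\Lambda}$.

For $\Re z>0$, apply Cauchy's theorem to $w^{z-1}\mathcal Q(w)$ in the slit disc, cut also along $(-1,0]$. This gives
\begin{equation}\label{carleman}
\Phi_0(z)=\frac{\sin\pi z}\pi J(z)-E(z),
\end{equation}
where
\[
J(z)=\int_0^1\varrho^{z-1}\mathcal Q(-\varrho)\dd\varrho,\qquad
E(z)=\frac1{2\pi}\int_{-\pi}^\pi\ee^{\ii sz}\mathcal Q(\ee^{\ii s})\dd s,\qquad
|E(z)|\le\ee^{\pi|\Im z|-\gamma\Lambda}.
\]
Since $zJ(z)\to\mathcal Q(0)=1$ as $z\downarrow0$, we have $|\Phi_0(0)-1|\le\ee^{-\gamma\Lambda}$. On $(0,\infty)$ the function $J$ is positive, decreasing and log-convex, and $|J(z)|\le J(\Re z)$.

By dominated convergence, $J(1/2)\to0$ as $\Lambda\to\infty$. Thus \eqref{carleman} and Cauchy's estimate prove (1), with $\widehat\phi=\Phi_0/\Phi_0(0)$ and $\Lambda$ large.

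For (2) we move the real zeros of $\Phi_0$. Let $K$ be the largest integer with $J(K+\frac14)>5\ee^{-\gamma\Lambda}$. We have $\ee^{\gamma\Lambda}J(\xi)\to\infty$ for each fixed $\xi>0$, while $\ee^{\gamma\Lambda}J(\xi)\le(\xi-\Lambda/2)^{-1}$ for $\xi>\Lambda/2$. Hence $K\to\infty$ and $K\le\Lambda$. Since $5\sin(\pi/4)>\pi$, \eqref{carleman} shows that $\Phi_0$ changes sign on $(n-\frac14,n+\frac14)$ for $1\le n\le K$. Let $\zeta_n$ be a zero in this interval, and define the entire function
\[
\Phi(z)=\frac{\Phi_0(z)}{\Phi_0(0)}R(z),\qquad R(z)=\prod_{n=1}^K\frac{1-z/\xi_n}{1-z/\zeta_n}.
\]
Then $\Phi(0)=1$, and $\Phi(\xi_n)=0$ for $n\le K$.

The $n$th factor of $R$ equals $1+z(\xi_n-\zeta_n)/(\xi_n(\zeta_n-z))$, and $|\xi_n-\zeta_n|/\xi_n\lesssim n^{-1/2}$. Outside the discs $|z-n|<\frac12$, $n\in\mathbb N$, it follows that
\[
\log|R(z)|\lesssim\sum_{n=1}^K\frac{|z|}{\sqrt n\,|z-n|}\lesssim(|z|\wedge K)^{2/3}.
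\]
The last bound is obtained by splitting the sum at $|z|/2$ and $2|z|$. Inside the discs we apply the maximum principle to $\Phi$. This proves the first bound in (2). Together with \eqref{carleman}, it also gives
\begin{equation}\label{strip}
|\Phi(z)|\lesssim\bigl(J(\Re z-1)+\ee^{-\gamma\Lambda}\bigr)\exp\bigl(C(|z|\wedge\Lambda)^{2/3}\bigr),\qquad\Re z\ge2,\ |\Im z|\le1 .
\end{equation}
Splitting the integral for $J$ at $\varrho=\frac12$ shows that $J(\xi)\le2^{-\xi}+\ee^{-c\Lambda}$ for $\xi\ge1$. So the right side of \eqref{strip} is bounded, and Cauchy's estimate proves the third bound.

Finally, let $n>K$. Then $\xi_n\ge K-C_0\sqrt K$ if $\Lambda$ is large. By monotonicity and log-convexity,
\[
J(\xi_n-1)\le J(1)^sJ(K+2)^{1-s}\le5\ee^{-(1-s)\gamma\Lambda},\qquad s=\frac{C_0\sqrt K+3}{K+1}\to0 .
\]
Now \eqref{strip} gives the second bound.
\end{proof}

\begin{lem}\label{extremal}
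Let $\tau>0$ and $\Gamma(\tau)<\gamma'<1$. Let $0=\xi_0<\xi_1<\cdots$ satisfy $|\xi_n-n|\le C_0\sqrt n$, and suppose that for large $K$ the points $\xi_0,\dots,\xi_K$ are at least $K^{-C_0}$ apart. Then, as $\epsilon\to0$, there is a real sum $f(t)=1+\sum_{n=1}^Kb_n\ee^{-\xi_nt}$ with
\[
K\asymp L,\qquad\|f\|_{L^2(0,\tau)}\le\epsilon^{1-\gamma'-o(1)},\qquad\max_n|b_n|\le\epsilon^{-\gamma'-o(1)} .
\]
\end{lem}

\begin{proof}
We first find a real polynomial $g$ and $\sigma\in(0,1)$ such that
\begin{equation}\label{poly}
|g|\le1\text{ on the unit disc},\qquad|g|\le\sigma\text{ on }[\ee^{-\tau},1],\qquad|g(0)|\ge\sigma^{\gamma'} .
\end{equation}
Choose $\tau'>\tau$ with $\Gamma(\tau')<\gamma'$, and let $v_*=\tanh(\tau'/2)$. For $\delta>0$ put $u_j=(j-\frac12)\delta$, and consider the Blaschke product of Zolotarev type
\[
\mathcal B(v)=\prod_{j\ge1}\frac{v-v_*/\cosh u_j}{v+v_*/\cosh u_j},\qquad\Re v>0 .
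\]
For real $u$ we have $|\mathcal B(v_*/\cosh u)|=\prod_{j\in\mathbb Z}|\tanh((u-u_j)/2)|$. Hence, as $\delta\to0$,
\begin{align*}
-\delta\log\sup_{(0,v_*]}|\mathcal B|&\ge2\int_\delta^\infty\log\coth\frac u2\,\dd u\to\frac{\pi^2}2,\\
-\delta\log\mathcal B(1)&\to\int_0^\infty\log\frac{\cosh u+v_*}{\cosh u-v_*}\,\dd u=\pi\arcsin v_*=\frac{\pi^2}2\Gamma(\tau').
\end{align*}
The last integral is evaluated by differentiating in $v_*$. Fix $\delta$ small and let $\varrho=\ee^{\tau-\tau'}$. The function $w\mapsto\mathcal B((1-\varrho w)/(1+\varrho w))$ is holomorphic near the closed unit disc, and satisfies \eqref{poly} with strict inequalities for a suitable $\sigma$. A Taylor polynomial of high degree is the required $g$.

Raise $g$ to the power $\lceil L/\log(1/\sigma)\rceil$, and write the result as $\sum_{i=0}^Kg_iw^i$. Then $K\asymp L$, $|g_i|\le1$ and $|g_0|\gtrsim\epsilon^{\gamma'}$. Moreover, $f_0(t)=\sum_ig_i\ee^{-it}$ is bounded by $\epsilon$ on $[0,\tau]$. We now move the poles of its Laplace transform. Define $f_1$ by
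\[
\widehat f_1=R\widehat f_0,\qquad R(z)=\prod_{j=1}^K\frac{1+z/j}{1+z/\xi_j}.
\]
Partial fractions give $f_1(t)=g_0+\sum_{n=1}^Kc_n\ee^{-\xi_nt}$.

For $\Re z\ge0$ we have $|R(z)|\le\prod_j(1\vee\xi_j/j)\le\ee^{2C_0\sqrt K}$. Multiplication by $R$ is convolution with a measure on $[0,\infty)$, so $f_1$ on $[0,\tau]$ depends only on $f_0$ on $[0,\tau]$. Plancherel's theorem, applied to $f_0\mathbf 1_{[0,\tau]}$, gives $\|f_1\|_{L^2(0,\tau)}\lesssim\ee^{2C_0\sqrt K}\epsilon$.

The residue formula gives, with all indices in $\{0,\dots,K\}$,
\[
|c_n|\le\ee^{2C_0\sqrt K}\sum_i\frac{\prod_{j\ne i}|j-\xi_n|}{\prod_{j\ne n}|\xi_j-\xi_n|}
\le(K+1)\ee^{2C_0\sqrt K}\frac{\prod_j(1\vee|j-\xi_n|)}{\prod_{j\ne n}|\xi_j-\xi_n|}.
\]
There are $O(\sqrt K)$ indices with $|j-\xi_n|\le2C_0\sqrt K$, including $j=n$. Each contributes at most $K^C$ to the last quotient. Any other index contributes at most $1+2C_0\sqrt K/|j-\xi_n|$. Hence $|c_n|\le\exp(C\sqrt K\log K)$, and $f=f_1/g_0$ has the stated properties.
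\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th1}}]
Fix $\tau<T$. By \eqref{weyl}, the numbers $\rho(\lambda_l-z_0)\ge1$, $l\in\CC_k$, listed in increasing order, satisfy the hypothesis of Lemma \ref{filter}-(2), uniformly in $\theta$ and $z_0$. Apply that lemma with horizon $\tau/\overline\rho$ and $\Lambda=L$. The function $z\mapsto\Phi(\rho z)$ satisfies (F1)--(F3) with
\[
\mathsf A_\epsilon=\epsilon^{\Gamma(\tau/\overline\rho)-1-o(1)},\qquad\mathsf B_\epsilon=\epsilon^{\Gamma(\tau/\overline\rho)-o(1)} .
\]
Since $\tau<T$ is arbitrary, Proposition \ref{upper} gives $\Ru\le\epsilon^{\gamma-o(1)}$.

For the lower bound let $\gamma<\gamma'<\gamma''<1$. By \eqref{weyl} and the Diophantine condition, Lemma \ref{extremal} applies to $\{0\}\cup\overline\rho\,\Xi_p$ with horizon $T/\overline\rho$. The functions $f_p(t)=f(t/\overline\rho)$ and $h=\epsilon^{\gamma''}$ satisfy the hypotheses of Proposition \ref{lower}. So $\Rl\ge\epsilon^{\gamma''}/3$ for small $\epsilon$, and $\gamma''$ can be taken arbitrarily close to $\gamma$.
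\end{proof}

\subsection{Proof of Theorem \ref{th2}}
Let $S(x)$ count the sums of two squares up to $x$. Landau \cite{La} proved that $S(x)\sim cx/\sqrt{\log x}$ with $c>0$. We claim that, for $k\in\mathcal K_0$ and large $x$,
\begin{equation}\label{landau}
\#\bigl(\{\nu_l:l\in\CC_k\}\cap(0,x]\bigr)\asymp x/\sqrt{\log x}.
\end{equation}
The upper bound is immediate. For the lower bound let $q=2M_1M_2$. Every sum of two squares has the form $dn$, where all prime factors of $d$ divide $q$, and $n$ is a sum of two squares coprime to $q$. We have $S(x/d)\lesssim d^{-1/2}S(x)$, and the sum of $d^{-1/2}$ over these $d$ converges. So finitely many $d$ account for half of $S(x)$, and there are at least $cS(x)$ such integers $n\le x$.

A fixed proportion of these are norms of Gaussian integers in a single invertible class modulo $q$. Multiplication by a Gaussian integer of modulus at most $2q$ moves that class to the class of $k_1+\ii k_2$. This proves \eqref{landau}.

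For fixed $b>0$ put $x_1=L\ee^{-b\sqrt{\log L}}$. Partial summation in \eqref{landau} gives, for small $\epsilon$,
\begin{equation}\label{window}
cb\le H_k\bigl(x_1,L/(\log L)^2\bigr)\le H_k(x_1,L\log L)\le Cb,
\end{equation}
with $c$ and $C$ independent of $b$.

\emph{Lower bound.}
Apply Lemma \ref{muntz}-(2) to the distinct numbers $\xi=\tl(\nu_l-\nu_p)$ with $l\in\CC_p$ and $x_1<\nu_l\le L/(\log L)^2$. Take $\sigma=\tl x_1/2$. Then $\sigma\le\xi$, so $\log(1+2\sigma/\xi)\ge\sigma/\xi$. If $b$ is large, \eqref{window} gives $\|f_p\|_{L^2(0,T)}\le\ee^{-2\sigma}$. The coefficients are at most $\ee^{o(L)}$, and $\sigma=o(L)$. Proposition \ref{lower} therefore applies with $h=\epsilon\ee^\sigma$, which proves the lower bound.

\emph{Upper bound.}
Put $\tau_0=T/4$. Among the distinct numbers $\lambda_l-z_0\ge1$, $l\in\CC_k$, let $\Xi'$ contain those with $\nu_l\le x_1$, and let $\Xi''$ contain those with $x_1<\nu_l\le L\log L$. By \eqref{window} we can choose $b$ so small that $2\sum_{\xi\in\Xi''}1/\xi\le\tau_0/2$. Let $\Phi_1$ be given by Lemma \ref{muntz}-(1) for $\Xi''$, with $(\tau_1,\tau_2)=(\tau_0/2,\tau_0)$. With $n=|\Xi'|\le x_1$, set
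\[
\Phi(z)=\ee^{-\tau_0z}\,\Phi_1(z)\Bigl(\frac{1-\ee^{-\tau_0z/n}}{\tau_0z/n}\Bigr)^n\prod_{\xi\in\Xi'}\Bigl(1-\frac z\xi\Bigr).
\]
We have $|(1-\ee^{-w})/w|\le(1\wedge2/|w|)\ee^{(-\Re w)_+}$. So (F1) holds with $\tau=3\tau_0$ and $\mathsf A_\epsilon=\exp(Cx_1\log L)$.

Let $\Re z\ge1$ and $|\Im z|\le1$. Then $|1-z/\xi|\le1$ for $\xi\ge|z|$. By \eqref{landau}, the other factors have product at most $\prod_{\xi<|z|}2|z|/\xi\le\ee^{o(|z|)}$ as $|z|\to\infty$, uniformly in $\epsilon$, $\theta$ and $z_0$. Hence $|\Phi(z)|\lesssim\ee^{-\tau_0\Re z/2}$ in this half-strip. This gives (F3). Since $\Phi$ vanishes on $\Xi'\cup\Xi''$, it also gives (F2) with $\mathsf B_\epsilon=\epsilon$. Proposition \ref{upper} now yields the upper bound for any $c<b$. \qed

\subsection{Proof of Theorem \ref{th3}}
We first prove two criteria, valid in both geometries.
\begin{description}
\item[(H1)] If $m\to\infty$ and $\limsup2H_k(0,L\log L)<\tl T$ for all $k\in\mathcal K_0$, then $\Ru=O(\epsilon)$.
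\item[(H2)] If $m\le L$, $x_1\to\infty$ and $\liminf2H_k(x_1,L/(\log L)^2)>\tl T$ for all $k\in\mathcal K_0$, then $\Rl/\epsilon\to\infty$.
\end{description}
For (H1), let $\Xi$ consist of the distinct numbers $\lambda_l-z_0$ with $l\in\CC_k\setminus\{k\}$ and $\nu_l\le L\log L$. They equal $(1+o(1))\theta_2\nu_l$, because $m\to\infty$. Thus $2\sum_\Xi1/\xi\le\tau_1$ for some fixed $\tau_1<T$. Choose $\tau_1<\tau_2<\tau<T$ and take $\Phi_1$ from Lemma \ref{muntz}-(1). For a large constant $C_1$, the function $\Phi(z)=\ee^{-(\tau-\tau_2)z}\Phi_1(z)$ satisfies (F1)--(F3) with $\mathsf A_\epsilon=O(1)$ and $\mathsf B_\epsilon=\epsilon$. Proposition \ref{upper} proves (H1).

For (H2), apply Lemma \ref{muntz}-(2), with $\sigma=\sqrt{x_1}$, to the distinct numbers $\xi=\tl(\nu_l-\nu_p)$ with $l\in\CC_p$ and $x_1<\nu_l\le L/(\log L)^2$. Since $\sigma/\xi\to0$ uniformly,
\[
\|f_p\|_{L^2(0,T)}\le\exp\Bigl(\sigma T-(2-o(1))\sigma\sum_\xi\frac1\xi\Bigr)\le\ee^{-c\sigma}.
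\]
The coefficients are at most $\ee^{o(L)}$. So Proposition \ref{lower} applies with $h=\epsilon\sigma$, and (H2) follows.

If $D$ is Diophantine, the $\nu_l$ are distinct. Partial summation in \eqref{weyl} gives
\[
H_k(x_1,x_2)=\frac{|D|}{4\pi m}\Bigl(\log\frac{x_2}{x_1}+O(1)\Bigr),\qquad cm\le x_1\le x_2,
\]
and $H_k(0,cm)=0$ for a small $c>0$. Part (1) follows from (H1), and from (H2) with $x_1=(\log L)^2$.

On the unit square, the values $\nu_l$, $l\in\CC_k$, are the numbers $\pi^2|z|^2$ with $z\in\mathbb Z[\ii]$ and $z\equiv k_1+\ii k_2$ modulo $q=2\sqrt m$. Apply Lemma \ref{arith} with $x=\pi^{-2}L\log L$ and with $x=\pi^{-2}L/(\log L)^2$. In both cases $\log x\sim\log\log(1/\epsilon)$. Part (2) follows from (H1), and from (H2) with $x_1=\pi^2\log x$. \qed

\subsection{Auxiliary results}\label{aux}
The first lemma is a quantitative form of M\"untz's theorem on a finite interval; compare \cite[Chapter 4]{BE}. We give a proof because the factor $2$ determines the threshold.

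\begin{lem}\label{muntz}
Let $\Xi\subset(0,\infty)$ be finite.
\begin{enumerate}
\item[(1)] If $2\sum_\Xi1/\xi\le\tau_1<\tau_2$, there is an entire function $\Phi_1$ vanishing on $\Xi$, with $\Phi_1(0)=1$ and $|\Phi_1(z)|\le C(\tau_1,\tau_2)\ee^{\tau_2(-\Re z)_+}$.
\item[(2)] For $\sigma\ge1$ there is a real sum $f(t)=1+\sum_\Xi b_\xi\ee^{-\xi t}$ with
\[
\|f\|_{L^2(0,T)}\le\ee^{\sigma T}\prod_\Xi(1+2\sigma/\xi)^{-1}.
\]
If $\Lambda\ge2$ and $\Xi\subset[1,\Lambda]$ has at most $C\Lambda$ points, which are at least $\Lambda^{-C}$ apart, then $|b_\xi|\le\exp(C'\Lambda\log\Lambda)$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) Fix $v>0$ with $3\ee^{-v(\tau_2-\tau_1)}\le\frac12$. Let $f=1+\sum_\Xi c_\xi\ee^{-\xi t}$ with arbitrary real coefficients, and put
\[
g=\ee^{-2vt}f,\qquad\mathcal B(z)=\prod_{\xi\in\Xi\cup\{0\}}\frac{\xi+2v-z}{\xi+2v+z}.
\]
The rational function $\widehat g/\mathcal B$ belongs to the Hardy space $H^2$ of the left half-plane. So its $L^2$ norm on the line $\Re z=-v$ is at most its norm on the imaginary axis, where $|\mathcal B|=1$. On $\Re z=-v$ we have $|\mathcal B|\le3\prod_\Xi(1+2v/\xi)\le3\ee^{v\tau_1}$.

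Write $\|\cdot\|$ for the norm of $L^2(0,\infty)$. Plancherel's theorem gives $\|\ee^{vt}g\|\le3\ee^{v\tau_1}\|g\|$, and hence $\|g\|_{L^2(\tau_2,\infty)}\le\frac12\|g\|$. The classical formula for the distance from one exponential to the span of others gives
\[
\|g\|\ge(4v)^{-1/2}\prod_\Xi\frac\xi{\xi+4v}\ge(4v)^{-1/2}\ee^{-2v\tau_1}.
\]
Thus $\|f\|_{L^2(0,\tau_2)}\ge\frac12\|g\|\ge c(\tau_1,\tau_2)$. Let $f_*$ minimize this norm, and take for $\Phi_1$ the Laplace transform of $f_*\mathbf 1_{(0,\tau_2)}/\|f_*\|_{L^2(0,\tau_2)}^2$.

(2) Define $f$ by
\[
\widehat f(z)=\frac1z\prod_\Xi\frac{1-z/(\xi+2\sigma)}{1+z/\xi}.
\]
On the line $\Re z=\sigma$ we have $|\widehat f(z)|=|z|^{-1}\prod_\Xi(1+2\sigma/\xi)^{-1}$. Plancherel's theorem for $\ee^{-\sigma t}f$ gives the norm bound. The coefficient $b_\xi$ is the residue at $-\xi$, which is a product of $O(\Lambda)$ factors of size at most $\Lambda^{O(1)}$.
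\end{proof}

The next proof uses the sinc formula with a Gaussian multiplier; see \cite{SS}.

\begin{lem}\label{sampling}
Let $0<t_*<T/2$. If $F$ is holomorphic and bounded by $1$ in $\Re t>0$, then for large $N$,
\[
\int_{t_*}^{T-t_*}|F|^2\dd t\lesssim\frac1N\sum_{i=1}^N|F(t_i)|^2+\ee^{-cN}.
\]
\end{lem}

\begin{proof}
Put $\widetilde F(z)=F(Tz/N)$, $n=\lfloor t_*N/(2T)\rfloor$ and $\chi(z)=z^{-1}\sin(z)\ee^{-z^2/n}$. Let $x$ be a noninteger with $Tx/N\in[t_*,T-t_*]$. Integrate
\[
\frac{\widetilde F(z)\chi(z-x)}{(z-x)\sin\pi z}
\]
around the square of half-side $n+\frac12$ centred at an integer nearest to $x$. On this contour, with $z-x=a+\ii b$, we have $|\chi(z-x)/\sin\pi z|\lesssim\ee^{-a^2/n-|b|}\le\ee^{-n}$. The residue theorem gives
\[
|\widetilde F(x)|\lesssim\sum_{i=1}^N\frac{|\widetilde F(i)|}{1+(x-i)^2}+\ee^{-n}.
\]
Square this, apply the Schwarz inequality, and integrate in $x$.
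\end{proof}

\begin{lem}\label{noise}
Let $\theta,\theta'\in\Theta$ differ only in that $\theta_0'=\theta_0-h$, where $0<h\le1$. The two laws of $\{Z_t(y):t\in[0,T],\,y\in\mathbb G\}$ are at total variation distance $O(\sqrt m\,h)$.
\end{lem}

\begin{proof}
Extend each process $\int_0^t\ee^{-\lambda_l(t-s)}\dd w_l(s)$ to $[0,2T]$, and condition on its final value. It takes the form $\beta_l(t)+\zeta_lr_{\lambda_l}(t)$, where $\zeta_l$ is standard normal,
\[
r_\lambda(t)=\frac{\ee^{-\lambda T}\sinh\lambda t}{(\lambda\sinh2\lambda T)^{1/2}},
\]
and $\beta_l$ is an independent Gaussian bridge. The covariance operator of $\beta_l$ is $(\lambda_l^2-\partial_t^2)^{-1}$ with Dirichlet conditions on $[0,2T]$, and its squared Cameron--Martin norm is $\int(\dot f^2+\lambda_l^2f^2)\dd t$. We change $\lambda_l$ to $\lambda_l+h$ in two steps.

First change $r_{\lambda_l}$. Let $\chi$ be smooth, equal to $1$ on $[0,T]$ and to $0$ on $[3T/2,2T]$. Given $\zeta_l$, the change on $[0,T]$ is produced by shifting $\beta_l$ by $\zeta_l\chi(r_{\lambda_l+h}-r_{\lambda_l})$. This shift has Cameron--Martin norm at most $Ch|\zeta_l|\ee^{-c\lambda_l}$. Summing over $l$ bounds the Kullback--Leibler divergence by $Ch^2$.

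Next change the bridges. They enter only through the independent sums $\sum_{l\in\CC_k}\iota_l\mu_l^{-\alpha/2}\beta_l$, $k\in\mathcal K$. Each sum has independent centred Gaussian sine coefficients, with variances
\[
\sum_{l\in\CC_k}\frac{\mu_l^{-\alpha}}{\lambda_l^2+\omega_j^2},\qquad\omega_j=\frac{\pi j}{2T},\quad j\in\mathbb N .
\]
Since $|\partial_\lambda\log(\lambda^2+\omega^2)|\le1/\omega$, the logarithm of the $j$th variance changes by at most $h/\omega_j$. The divergence in this step is therefore at most $Cmh^2\sum_j\omega_j^{-2}$. Pinsker's inequality, applied to each step, completes the proof.
\end{proof}

\begin{lem}\label{arith}
Let $a=(\ee\log2)/4$, $\upsilon>0$ and $k\in\{1+\ii,2+\ii,1+2\ii\}$. For an integer $q\ge6$ put
\[
\mathcal S_q=\{|z|^2:\ z\in\mathbb Z[\ii],\ z\equiv k\ (\mathrm{mod}\ q),\ z\ne k\}.
\]
As $x\to\infty$,
\begin{enumerate}
\item[(1)] $\sum_{n\in\mathcal S_q,\ n\le x}1/n\to0$ uniformly for $q\ge(\log x)^{a+\upsilon}$;
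\item[(2)] $\sum_{n\in\mathcal S_q,\ \log x<n\le x}1/n\to\infty$ uniformly for $q\le(\log x)^{a-\upsilon}$.
\end{enumerate}
\end{lem}

\begin{proof}
Since $|k+qw|\ge q|w|/2$ for $w\in\mathbb Z[\ii]$,
\begin{equation}\label{trivial}
\sum_{n\in\mathcal S_q,\ n\le y}\frac1n\lesssim\frac{\log y}{q^2},\qquad y\ge2 .
\end{equation}
So we may assume $q\le\log x$. Fix a small $\delta>0$, and put
\[
\ell=\log\log x,\qquad j=\lfloor\ee\ell/4\rfloor,\qquad P=\exp\bigl((\log x)^\delta\bigr).
\]
Then $\ee^j\asymp(\log x)^{\ee/4}$ and $2^j\asymp(\log x)^a$.

Let $\varphi_1$ and $\varphi_2$ be the numbers of invertible classes modulo $q$ in $\mathbb Z$ and in $\mathbb Z[\ii]$. They satisfy $q^2\ge\varphi_2\ge\varphi_1^2\gtrsim q^2/\ell^2$. We use the Siegel--Walfisz theorem for $\mathbb Z[\ii]$, a special case of Mitsui's theorem \cite{Mi}. For each $A>0$ and $q\le(\log y)^A$, every invertible class modulo $q$ contains
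\[
4\operatorname{li}(y)/\varphi_2+O_A\bigl(y(\log y)^{-A}\bigr)
\]
Gaussian primes $\varpi$ with $|\varpi|^2\le y$. By partial summation, uniformly in invertible classes $c$ and in $P\le y\le x$,
\begin{equation}\label{sw}
\sum_{\varpi\equiv c,\ P<|\varpi|^2\le y}\frac1{|\varpi|^2}=\frac4{\varphi_2}\Bigl(\log\frac{\log y}{\log P}+o(1)\Bigr).
\end{equation}
This is unchanged if $|\varpi|^2$ is required to be a rational prime. The classical Siegel--Walfisz theorem gives the same formula for sums of $1/p$ over rational primes, with $1/\varphi_1$ in place of $4/\varphi_2$.

(1) We first discard three sets of integers. By \eqref{trivial}, those $n\le\exp((\log x)^{2\delta})$ contribute $o(1)$ if $\delta<a$. By Rankin's method, the larger $n$ with no prime factor above $P$ contribute at most
\[
\ee^{-(\log x)^\delta}\prod_{p\le P}\bigl(1-p^{-1+1/\log P}\bigr)^{-1}\le\ee^{-(\log x)^\delta}(\log P)^C=o(1).
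\]
Those divisible by the square of a prime above $P$ contribute $O(P^{-1}\log x)$.

Every remaining $n\in\mathcal S_q$ has a prime factor $p>P$ with $p\equiv1\pmod4$. Let $\omega(n)$ be the number of distinct prime factors of $n$.

If $\omega(n)>j$, write $n=pb$. Then $b$ is a sum of two squares and $\omega(b)\ge j$. For given $b$, the congruence $pb\equiv|k|^2\pmod q$ allows at most five classes for $p$. By the rational version of \eqref{sw} and Mertens' formula, these $n$ contribute at most a constant times
\[
\frac\ell{\varphi_1}\Bigl(\frac\ee2\Bigr)^{-j}\sum_{\substack{b\le x\\ b\text{ a sum of two squares}}}\frac{(\ee/2)^{\omega(b)}}b
\lesssim\frac\ell{\varphi_1}\Bigl(\frac\ee2\Bigr)^{-j}(\log x)^{\ee/4}\lesssim\ell^2\,\frac{2^j}q .
\]
If $\omega(n)\le j$, write $n=|\varpi b|^2$ with $|\varpi|^2=p$ and $\varpi b\equiv k$. Again each $b$ allows at most five classes for $\varpi$. These $n$ contribute at most a constant times
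\[
\frac\ell{\varphi_2}\Bigl(\frac\ee4\Bigr)^{-j}\sum_{\substack{b\in\mathbb Z[\ii]\\0<|b|^2\le x}}\frac{(\ee/4)^{\omega(|b|^2)}}{|b|^2}
\lesssim\frac\ell{\varphi_2}\Bigl(\frac\ee4\Bigr)^{-j}(\log x)^{\ee/4}\lesssim\ell^3\,\frac{4^j}{q^2}.
\]
Both bounds tend to zero, since $2^j/q\lesssim(\log x)^{-\upsilon}$.

(2) Let $\mathcal P$ be the set of primes $p\equiv1\pmod4$ in $(P,(x/5)^{1/j}]$. Then $V:=\sum_{\mathcal P}1/p=(1-\delta+o(1))\ell/2$. Draw $p_1,\dots,p_j$ independently from $\mathcal P$ with probabilities $1/(Vp)$. Then choose each $\varpi_i$ independently and uniformly among the eight Gaussian primes of norm $p_i$.

By \eqref{sw}, each $\varpi_i$ falls in any given invertible class with probability $(1+o(1))/\varphi_2$. Conditioning on all factors but one shows that the same holds for the product over any nonempty set of indices. Put
\[
Y=\PP(\varpi_1\cdots\varpi_j\equiv1\mid p_1,\dots,p_j),\qquad\text{so that}\qquad\EE[Y]\asymp1/\varphi_2 .
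\]
A conditionally independent copy of $(\varpi_i)$ is obtained by conjugating the primes in a uniformly random index set $I$, and multiplying each prime by an independent uniform unit. Let $u$ be the product of these units, $b=\prod_{i\in I}\varpi_i$ and $b'=\prod_{i\notin I}\varpi_i$. Then
\[
\EE[Y^2]=\PP(bb'\equiv1\equiv u\overline bb').
\]
The cases where $I$ or its complement is empty contribute $O(2^{-j}/\varphi_2)$. In the other cases, $b$ and $b'$ are independent given $I$ and $u$. The event forces $b\equiv u\overline b$, which has at most $2q$ solutions modulo $q$, and it then fixes the class of $b'$. Hence $\EE[Y^2]\lesssim2^{-j}/\varphi_2+q/\varphi_2^2$. Since $q\le2^j$,
\[
\PP(Y>0)\ge\frac{\EE[Y]^2}{\EE[Y^2]}\gtrsim\frac1{2^{-j}q^2+q}\ge\frac1{2q}.
\]
If $Y>0$, then $|k|^2p_1\cdots p_j$ belongs to $\mathcal S_q\cap(P,x]$. Moreover $\PP(p_1\cdots p_j=n)\le j!/(V^jn)$ for every $n$. By Stirling's formula, the sum in (2) is therefore at least a constant times
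\[
\frac{V^j}{j!\,q}=\frac1q(\log x)^{a+(\ee/4)\log(1-\delta)+o(1)} .
\]
This tends to infinity if $\delta$ is small enough in terms of $\upsilon$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Ai} Aizenberg, L. (1993). \emph{Carleman's Formulas in Complex Analysis}. Kluwer.

\bibitem{BT} Bibinger, M. and Trabs, M. (2020). Volatility estimation for stochastic PDEs using high-frequency observations. \emph{Stochastic Processes and their Applications}, 130(5), 3005--3052.

\bibitem{BG} Blomer, V. and Granville, A. (2006). Estimates for representation numbers of quadratic forms. \emph{Duke Mathematical Journal}, 135(2), 261--302.

\bibitem{BE} Borwein, P. and Erd\'elyi, T. (1995). \emph{Polynomials and Polynomial Inequalities}. Springer.

\bibitem{Bo} Bossert, P. (2024). Parameter estimation for second-order SPDEs in multiple space dimensions. \emph{Statistical Inference for Stochastic Processes}, 27(3), 485--583.

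\bibitem{Ch} Choulli, M. (2015). Various stability estimates for the problem of determining an initial heat distribution from a single measurement. arXiv:1512.07421.

\bibitem{Do} Donoho, D.L. (1994). Statistical estimation and optimal recovery. \emph{The Annals of Statistics}, 22(1), 238--270.

\bibitem{FR} Fattorini, H.O. and Russell, D.L. (1971). Exact controllability theorems for linear parabolic equations in one space dimension. \emph{Archive for Rational Mechanics and Analysis}, 43, 272--292.

\bibitem{GM} Garnett, J.B. and Marshall, D.E. (2005). \emph{Harmonic Measure}. Cambridge University Press.

\bibitem{HT} Hildebrandt, F. and Trabs, M. (2021). Parameter estimation for SPDEs based on discrete observations in time and space. \emph{Electronic Journal of Statistics}, 15(1), 2716--2776.

\bibitem{HR} Huebner, M. and Rozovskii, B.L. (1995). On asymptotic properties of maximum likelihood estimators for parabolic stochastic PDE's. \emph{Probability Theory and Related Fields}, 103(2), 143--163.

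\bibitem{KU} Kaino, Y. and Uchida, M. (2021). Adaptive estimator for a parabolic linear SPDE with a small noise. \emph{Japanese Journal of Statistics and Data Science}, 4(1), 513--541.

\bibitem{KBG} Katz, R., Batenkov, D., and Giordano, G. (2025). Separation-free exponential fitting with structured noise, with applications to inverse problems in parabolic PDEs. arXiv:2512.14301.

\bibitem{La} Landau, E. (1908). \"Uber die Einteilung der positiven ganzen Zahlen in vier Klassen nach der Mindestzahl der zu ihrer additiven Zusammensetzung erforderlichen Quadrate. \emph{Archiv der Mathematik und Physik} (3), 13, 305--312.

\bibitem{MZ} Micu, S. and Zuazua, E. (2006). On the controllability of a fractional order parabolic equation. \emph{SIAM Journal on Control and Optimization}, 44(6), 1950--1972.

\bibitem{Mi} Mitsui, T. (1956). Generalized prime number theorem. \emph{Japanese Journal of Mathematics}, 26, 1--42.

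\bibitem{PR} Pasemann, G. and Rei{\ss}, M. (2025). Information bounds for inference in stochastic evolution equations observed under noise. arXiv:2505.14051.

\bibitem{PO} Piterbarg, L. and Ostrovskii, A. (1997). \emph{Advection and Diffusion in Random Media: Implications for Sea Surface Temperature Anomalies}. Springer.

\bibitem{SS} Schmeisser, G. and Stenger, F. (2007). Sinc approximation with a Gaussian multiplier. \emph{Sampling Theory in Signal and Image Processing}, 6(2), 199--221.

\bibitem{TKU24} Tonaki, Y., Kaino, Y., and Uchida, M. (2024). Parameter estimation for a linear parabolic SPDE model in two space dimensions with a small noise. \emph{Statistical Inference for Stochastic Processes}, 27(1), 123--179.

\bibitem{TKU26a} Tonaki, Y., Kaino, Y., and Uchida, M. (2026). Small dispersion asymptotics for an SPDE in two space dimensions using triple increments. \emph{Journal of Statistical Planning and Inference}, 241, 106333.

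\bibitem{TKU26b} Tonaki, Y., Kaino, Y., and Uchida, M. (2026). Small noise asymptotics for linear parabolic SPDEs in two space dimensions with unknown damping factors. arXiv:2609.11162.

\bibitem{Tr} Trefethen, L.N. (2020). Quantifying the ill-conditioning of analytic continuation. \emph{BIT Numerical Mathematics}, 60, 901--915.
\end{thebibliography}
\end{document}
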